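# When a treatment hierarchy makes individualized treatment rules learnable in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many treatments are organized in a tree, and an individualized treatment rule (ITR) can choose among them by descending the tree with linear scores. Existing theory for such rules gives Fisher consistency under a dominating path condition, but does not say what the hierarchy gains. We show that it can make an intractable problem tractable, and we determine when. The optimal rule is assumed to be top–down linear with nondegenerate splits, and the covariates to be log-concave. The mean reward is arbitrary, except that a wrong turn at depth $m$ costs between $L_m/B$ and $L_m$, for a fixed $B>1$. If the scales $L_m$ halve within a bounded number of layers, the optimal rule can be learned in polynomial time, at a rate that is minimax up to logarithms, with no dominating path condition. For every other sequence of scales, no statistical query algorithm has polynomial complexity, even when that condition holds. For $L_m\propto\delta^{-m}$, the complexity is polynomial in the number of treatments for every $\delta>1$ and at least exponential at $\delta=1$.

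**Keywords and phrases:** Computational complexity, hierarchical classification, outcome weighted learning, precision medicine, statistical queries.

## 1. Introduction

Patients with the same disease often need different treatments. An individualized treatment rule (ITR) assigns a treatment on the basis of a patient's covariates. Indirect methods obtain an ITR from a regression model for the outcome [17]. Direct methods, such as outcome weighted learning [22] and its multicategory version [20], aim to model only the rule.

Achieving this aim efficiently is difficult. Maximizing the empirical value over a class of rules has strong statistical guarantees [23], but it is a nonconvex problem. Convex surrogate losses are easy to minimize, but their consistency theory relies on a function class rich enough to approximate the minimizer of the surrogate risk [19, 22]. Knowing that the optimal rule is linear does not make that minimizer linear.

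Large collections of treatments usually have a tree structure, with drug classes divided into subclasses and then into drugs. Fan, Lu, Zhao, Fu and Liu [10] proposed hierarchical outcome-weighted angle-based learning (HOAL) for this setting. They embed the tree with lengths that shrink by a factor $\delta$ per layer, assign treatments from the top down, and fit a linear loss with an optional reweighting step. Their Fisher consistency theorem requires the best treatment to lie, at every layer, in the class with the best average reward. In their experiments HOAL outperforms a flat method, and $\delta>1$ works better than $\delta=1$. Their theory leaves open whether a hierarchy makes the problem itself easier.

Learning theory has answered related questions for two classes. Under log-concave covariates, halfspaces through the center can be learned efficiently with Massart noise [1, 8, 21]. General halfspaces are treated in [6] for Gaussian covariates. With more classes the problem is harder. Statistical query lower bounds are known for multiclass linear rules with random label noise [4, 9], and the noise-tolerant algorithms in [4] are not polynomial in the number of classes. We know of no earlier method that recovers an optimal linear rule without an outcome model, in time polynomial in the dimension, the accuracy and the number of treatments.

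This paper makes three contributions. First, we give such a method for every hierarchy whose effect sizes contract geometrically. It needs no dominating path condition, and its regret is minimax up to logarithmic factors. Second, we show that contraction is necessary in the statistical query model. The two results characterize the tractable sequences of effect sizes. Third, our hard instances satisfy the conditions of [10], so a dominating path is neither necessary nor sufficient for tractability.

Several tools are borrowed. Polynomial $L_1$ regression is from [12], and its combination with localization is from [1, 3]. Gradient steps within a band around the boundary follow [8, 21]. Comparing branches through learned continuations is the idea of the offset tree [2], and bounded lookahead resembles the effective horizon of [15]. The lower bound uses the hidden subspace method of [7], with a planar sector construction of the kind used in [4]. The new step in the upper bound is that a continuation of *constant* depth and *constant* accuracy suffices to learn a split to *arbitrary* accuracy. This keeps the exponent of the running time independent of the tree.

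Section 2 presents the model and the procedure. Section 3 states the results, and Section 4 discusses their limits. Proofs are in the Appendix.

## 2. Methodology

### 2.1. Top–down linear rules

We observe $n$ independent copies of $(X,A,R)$, where $X\in\mathbb R^p$, $p\ge2$, contains the covariates, $A$ is the treatment and $R$ is the reward. Write $r(x,a)=E(R\mid X=x,A=a)$. The value of a rule $\mathcal D$ is $\mathcal V(\mathcal D)=E\,r(X,\mathcal D(X))$, and $\mathcal D^*$ denotes the optimal rule.

The $K$ treatments are the leaves of a tree of depth $k$ in which every internal node has at least two children. Let $m(v)$ be the depth of node $v$, with the root at depth $0$. For two leaves, $m(a,b)$ is the depth of their last common ancestor.

**Definition 1.** A *top–down linear rule* gives each nonroot node $u$ an affine score $s_u(x)$. Starting from the root, it moves to the child with the largest score until it reaches a leaf.

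These are the rules produced by linear learning in [10]. Suppose that $\mathcal D^*$ has this form. Let $\mathcal C_u$ be the set of $x$ whose optimal path visits $u$. For siblings $u,u'$, let $\mathcal C_{uu'}$ be the part of $\mathcal C_u$ where $u$ has the strictly largest score and $u'$ the second largest. Up to null sets, which we ignore, both $\mathcal C_u$ and $\mathcal C_{uu'}\cup\mathcal C_{u'u}$ are convex.

### 2.2. Hierarchical treatment effects

Fix $B\ge1$, $\kappa\in(0,1/2]$ and an infinite sequence of scales $1/4\ge L_0\ge L_1\ge\cdots>0$. These are treated as known.

**Assumption 1.** The law of $X$ is log-concave with mean zero and identity covariance, and is otherwise unknown. The propensities are known and satisfy $\Pr(a\mid x)\ge\pi_0>0$. Also $E(R^2\mid X,A)\le1$.

**Assumption 2.** The rule $\mathcal D^*$ is top–down linear, and $P(\mathcal C_{uu'})\ge\kappa P(\mathcal C_v)$ for any two distinct children $u,u'$ of any node $v$.

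**Assumption 3.** For almost every $x$ and every $a\ne\mathcal D^*(x)$,
$$L_m/B\;\le\; r(x,\mathcal D^*(x))-r(x,a)\;\le\; L_m,\qquad m=m(a,\mathcal D^*(x)).$$

At a binary node, Assumption 2 says that each branch is optimal for at least a fraction $\kappa$ of the patients who reach the node. In general it limits the number of children to $1/\kappa$.

Assumption 3 says that the tree describes the cost of a mistake up to a factor $B$. Within these bounds, $r$ can be any measurable function. For two treatments this is the analogue of Massart noise.

**Definition 2.** The scales *contract* if there is an integer $\ell_0$ such that $L_{m+\ell_0}\le L_m/2$ for all $m$.

For example, $L_m=L_0\delta^{-m}$ contracts exactly when $\delta>1$.

We call Assumptions 1 and 2 of [10] the *dominating path conditions*. They require each node on the optimal path to have the largest class-averaged reward among its siblings, and the same for the negative part of the reward.

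**Remark 1.** Contraction does not imply these conditions. Take a complete binary tree with $k\ge2$, uniform randomization, $L_m=L_0\delta^{-m}$ and $B>2\delta$. Let a wrong turn cost $L_0/B$ at the root and $L_m$ at depth $m\ge1$. The optimal half of the tree then has average loss at least $L_1/2>L_0/B$. The population minimizer of HOAL with the linear loss follows the larger class average [10, Appendix C.3], so it mistreats every patient.

### 2.3. Lookahead and reweighted linear loss

For a known map $a(\cdot)$ from covariates to treatments, set
$$W(a)=I\{A=a(X)\}\,R/\Pr(A\mid X).$$
Then $E\{W(a)\mid X\}=r(X,a(X))$ and $E\{W(a)^2\mid X\}\le1/\pi_0$. Every expectation below can therefore be estimated by an outcome weighted average.

The procedure moves down the tree one layer at a time. At a node $v$ of depth $m$ it holds a convex set $\hat{\mathcal C}_v\subset\mathcal C_v$, equal to $\mathbb R^p$ at the root. Let $\mu$ be the law of $X$ given $X\in\hat{\mathcal C}_v$. The tuning constants are fixed in Appendix B.

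**Step 0 (standardize).** Find an affine image $y$ of $x$ that is approximately isotropic under $\mu$, and put $z=(1,y)$. For siblings $u,u'$, let $w^*_{uu'}$ be the unit vector for which $\langle w^*_{uu'},z\rangle$ is a positive multiple of $s_u-s_{u'}$.

**Step 1 (look ahead).** Let $\ell$ be the least positive integer with $L_{m+\ell}\le L_m/(2B)$, and let $\ell'\ge\ell$ be a larger constant. Let the *frontier* $\mathcal U$ consist of the nodes $\ell'$ layers below $v$ and the leaves under $v$ that are reached sooner. Choose a leaf $a_u$ at or below each $u\in\mathcal U$, and a leaf $a_0$ below $v$. Set
$$c_u(x)=1+\{r(x,a_0)-r(x,a_u)\}/L_m.$$
Approximately minimize
$$F_1(q)=E_\mu\sum_{u\in\mathcal U}c_u(X)\,|q_u(y)|\quad\text{subject to}\quad\sum_{u\in\mathcal U}q_u=1,\tag{2.1}$$
over polynomials of constant degree with coefficients in a ball. Put $\omega_u=|q_u|/\sum_{u'}|q_{u'}|$. For a node above the frontier, let $\omega_u$ be the total weight of its frontier descendants.

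For each pair of siblings $u,u'$ at most $\ell$ layers below $v$, approximately minimize
$$F_2(w)=E_\mu\big[\omega_u(1-\langle w,z\rangle/t)_++\omega_{u'}(1+\langle w,z\rangle/t)_+\big]\quad\text{over }|w|\le1.\tag{2.2}$$
Normalize the result to obtain a rough estimate $\tilde w_{uu'}$, and set $\tilde w_{u'u}=-\tilde w_{uu'}$. Both objectives are convex and are minimized by projected subgradient descent.

**Step 2 (refine).** Fix two children $u,u'$ of $v$. Let $\Omega$ be the set where the rough estimates rank both above all other children, and let $\nu=\mu(\cdot\mid\Omega)$.

Define a treatment $a(x)$ as follows. Start at $u$ and follow the rough estimates to depth $m+\ell$, or to a leaf if that comes first. Then take a fixed leaf at or below the node reached. Here and later, following estimates means moving to the child that wins all its pairwise comparisons, or to any child if there is none. Define $a'(x)$ from $u'$ in the same way, and set
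$$\tau(x)=\{r(x,a(x))-r(x,a'(x))\}/L_m.$$

Start from $w=\tilde w_{uu'}$ and $\theta=\theta_0$. In each round, form the band $H=\{|\langle w,z\rangle|\le\gamma\theta\}$ and compute an estimate $\hat g$ of $g=E_\nu(\tau z\mid H)$. Update
$$w\leftarrow\frac{w+\gamma\theta\hat g_\perp}{|w+\gamma\theta\hat g_\perp|},\qquad\hat g_\perp=\hat g-\langle\hat g,w\rangle w,\tag{2.3}$$
and shrink $\theta$ by a constant factor. Stop at a target $\theta_v$. Call the result $\hat w_{uu'}$, and set $\hat w_{u'u}=-\hat w_{uu'}$.

**Step 3 (pass down).** For each child $u$ of $v$, set
$$\hat{\mathcal C}_u=\hat{\mathcal C}_v\cap\{|z|\le\rho\}\cap\{\langle\hat w_{uu'},z\rangle>\rho\theta_v\text{ for all siblings }u'\}.$$

The output $\hat{\mathcal D}$ follows the estimates $\hat w$ from the root. On a binary tree it is itself a top–down linear rule.

**Remark 2.** The increment in (2.3) is the closed form minimizer, over directions orthogonal to $w$, of a ridge-penalized linear loss weighted toward the current boundary. Step 2 can thus be viewed as an iterated version of the reweighting in [10].

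## 3. Statistical and computational theory

We first give the convergence rate for contracting scales, and then show that contraction is necessary. The size of a problem is measured by
$$S=\frac{p\,2^k}{\pi_0L_{k-1}}.$$
If all leaves have depth $k$, then $2^k\le K$.

### 3.1. Convergence rate in polynomial time

**Theorem 1.** *Suppose that Assumptions 1–3 hold and the scales contract. There is a constant $C$, depending only on $(\ell_0,B,\kappa)$, with the following property. For $n\ge S^C$, the procedure uses at most $nS^C$ arithmetic operations, and with probability at least $1-1/n$,*
$$P\{\hat{\mathcal D}(X)\ne\mathcal D^*(X)\}\le\frac{Cp\log^4n}{n\pi_0}\sum_vL_{m(v)}^{-2},\qquad
\mathcal V(\mathcal D^*)-\mathcal V(\hat{\mathcal D})\le\frac{Cp\log^4n}{n\pi_0}\sum_vL_{m(v)}^{-1}.$$
*Both sums are over the internal nodes.*

Under uniform randomization, the regret is at most $CpK^2\log^4n/(nL_{k-1})$. No estimator can improve this by more than the logarithms.

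**Proposition 1.** *Take a complete binary tree, uniform randomization and $X\sim N(0,I_p)$, with $p\ge2k$ and $n\ge pK^2/L_{k-1}^2$. Every estimator has expected regret at least $cpK^2/(nL_{k-1})$ in some model satisfying Assumptions 1–3 with $B=1$ and $\kappa=1/2$. The constant $c>0$ is universal.*

### 3.2. Necessity of contraction

We use a variance-sensitive form of the statistical query model [11, 13].

**Definition 3.** A *query of strength $N$* is a square integrable function $\phi(X,A,R)$. A valid answer is any number within $(E\phi^2/N)^{1/2}$ of $E\phi$. A *statistical query algorithm* sees the data only through the answers to adaptively chosen queries.

A query of strength $N$ has the accuracy of an average over $N$ patients. The model describes procedures based on estimated moments, losses and gradients. It places no restriction on the computation between queries or on the form of the output rule.

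**Theorem 2.** *For every $B>1$ there is $c_B>0$ with the following property. Suppose that $L_{m+\ell-1}\ge B^{-1/2}L_m$ and $s:=c_B2^\ell\ge1$. Take the complete binary tree of depth $m+\ell$, uniform randomization and $X\sim N(0,I_p)$ with $p\ge m+2$. For every algorithm making at most $Q$ queries of strength $N$, there are a model and valid answers for which*
$$E\,P\{\hat{\mathcal D}(X)=\mathcal D^*(X)\}\le2^{-\ell}+16\,QN\Big(\frac{4s}{p-m}\Big)^{s/2}.$$
*The model satisfies Assumptions 1–3 with $\kappa=1/2$, as well as the dominating path conditions.*

The expectation is over any randomness in the algorithm. Combining the two directions gives our main conclusion.

**Theorem 3.** *Fix $B>1$, $\kappa\in(0,1/2]$ and the sequence $(L_m)$. The following are equivalent.*

1. *The scales contract.*
2. *There is a constant $C$ such that, for every tree, dimension, design and $\varepsilon\in(0,1/2)$, some algorithm making at most $(S/\varepsilon)^C$ queries of strength $(S/\varepsilon)^C$ achieves $P\{\hat{\mathcal D}(X)\ne\mathcal D^*(X)\}\le\varepsilon$ in every model satisfying Assumptions 1–3, for all valid answers.*

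**Corollary 1.** *Take complete binary trees, uniform randomization and $L_m=L_0\delta^{-m}$, with $L_0$, $\kappa$ and $B>1$ fixed.*

1. *For each $\delta>1$, the best of the $K$ treatments can be found for a fraction $1-\varepsilon$ of patients, with time and sample size polynomial in $(p,K,1/\varepsilon)$.*
2. *For $\delta=1$ and $p\ge K\ge1/c_B$, finding it for half of the patients by statistical queries requires $QN\ge2^{c_BK}/64$. If $p\ge K^2$, it requires $QN\ge p^{c_BK/4}/64$.*

**Remark 3.** Raising $\delta$ above one makes the differences between treatments smaller, yet it makes the best treatment exponentially easier to find. The obstacle at $\delta=1$ is computational. The hard instances have bounded rewards, so empirical value maximization solves them with polynomially many patients [23].

## 4. Discussion

Under Assumptions 1–3, the scales alone decide whether the optimal rule can be learned with polynomial statistical query complexity. When they contract, each split interacts with only a bounded number of layers below it. When they do not, a block of layers with nearly equal effects can hide the relevant covariate directions.

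The results have limits. The lower bound concerns statistical query algorithms, not all polynomial-time algorithms. The exponent in Theorem 1 is not explicit and may be large, so the theorem establishes tractability without supplying a ready implementation. Theorem 2 shows that, for statistical query algorithms, this exponent must diverge as $\delta\downarrow1$.

Some condition on the covariates and some balance condition are needed even for two treatments, by the lower bounds in [5] and [6]. Assumption 3 imposes a gap and excludes effects that vanish continuously at a decision boundary. Whether contraction remains the right criterion for such effects is open.

## Appendix A: Log-concave distributions

We use three standard facts [14, 16].

- Log-concavity is preserved by affine maps and by conditioning on convex sets.
- An isotropic log-concave density on $\mathbb R$ or $\mathbb R^2$ is at most $Ce^{-c|t|}$, with universal constants.
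- A log-concave vector $Y$ satisfies $P\{|Y|>t(E|Y|^2)^{1/2}\}\le e^{1-t}$.

Write $\|f\|_\nu$ for the $L_2(\nu)$ norm.

**Lemma S1.** *Let $\nu$ be log-concave, and let $f,f'$ be affine with $\|f\|_\nu>0$. The following hold with universal constants.*

(a) *$\nu(|f|\le t\|f\|_\nu)\le Ct$ for all $t>0$. Consequently $E_\nu|f|\ge c\|f\|_\nu$, and if $\nu(\Omega)=q>0$, then $cq\|f\|_\nu\le\|f\|_{\nu(\cdot\mid\Omega)}\le q^{-1/2}\|f\|_\nu$.*

(b) *If $\|f-f'\|_\nu\le\theta\|f\|_\nu$ with $\theta\le1/2$, then $\nu(ff'\le0)\le C\theta\log(1/\theta)$.*

*Proof.* Normalize so that $\|f\|_\nu=1$, and let $\sigma$ be the standard deviation of $f$. For (a) we may assume $\sigma>0$ and $t\le1/4$. If $\sigma\ge1/2$, the density of $f$ is bounded by a constant. Otherwise $|Ef|\ge3/4$, and the density on $[-1/4,1/4]$ is at most $C\sigma^{-1}e^{-c/\sigma}$, which is also bounded. This proves the first claim. The two lower bounds follow by taking $t=1/(2C)$ and $t=q/(2C)$. The upper bound is immediate.

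For (b), $ff'\le0$ implies $|f|\le|f-f'|$. This event has probability at most $Ct+e^{1-t/\theta}$ for every $t>0$. Take $t=\theta\{1+\log(1/\theta)\}$. □

Call a log-concave law $\nu$ of $y$ *$\Lambda$-regular* if $\Lambda^{-1}I\preceq E_\nu zz^\top\preceq\Lambda I$, where $z=(1,y)$. Its mean is then bounded, and its covariance lies between $\Lambda^{-1}I$ and $\Lambda I$. Call a unit vector $w$ *$\beta$-balanced* if $\langle w,z\rangle$ takes each strict sign with probability at least $\beta$.

**Lemma S2.** *Let $\nu$ be $\Lambda$-regular and let $w$ be $\beta$-balanced. All constants below depend only on $(\Lambda,\beta)$, and in (b) also on $\theta$.*

(a) *The density of $\langle w,z\rangle$ is at most $Ce^{-c|t|}$. For $0<h\le c$, the band $H=\{|\langle w,z\rangle|\le h\}$ satisfies $ch\le\nu(H)\le Ch$, and for every $b\in\mathbb R^{p+1}$,*
$$c\operatorname{dist}(b,\mathbb Rw)-Ch|b|\;\le\;\|\langle b,z\rangle\|_{\nu(\cdot\mid H)}\;\le\;C|b|.$$

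(b) *For every $\theta>0$ there is $\eta>0$ such that any unit vector $w'$ with $\nu(\langle w,z\rangle\langle w',z\rangle<0)\le\eta$ satisfies $|w-w'|\le\theta$.*

*Proof.* (a) Write $w=(w_0,\bar w)$. Balance and Markov's inequality give $w_0^2\le\Lambda|\bar w|^2/\beta$, so $|\bar w|\ge c$. Thus $\langle w,z\rangle$ has bounded mean and variance of order one, which gives the density bound.

For small $h$, each side of $[-h,h]$ carries mass at least $\beta/4$ within a bounded interval. Each side therefore contains a point where the density is at least $c$. By log-concavity the density is at least $c$ on $[-h,h]$. Hence $\nu(H)\asymp h$.

Write $b=\lambda w+(b_0,b_1e)$, where $e$ is a unit vector orthogonal to $\bar w$. Then $|\lambda|\le C|b|$ and $\operatorname{dist}(b,\mathbb Rw)\le|(b_0,b_1)|\le C|b|$. Put $Y=\langle e,y\rangle$. The pair $(\langle w,z\rangle,Y)$ has density at most $Ce^{-c|\cdot|}$, so the density of $Y$ given $H$ is at most $Ce^{-c|t|}$. It follows that $E(Y^2\mid H)\le C$ and $\operatorname{Var}(Y\mid H)\ge c$. Therefore
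$$E\{(b_0+b_1Y)^2\mid H\}\asymp b_0^2+b_1^2.$$
On $H$, $\langle b,z\rangle$ differs from $b_0+b_1Y$ by at most $Ch|b|$. This proves (a).

(b) Suppose not. Then there are $(\nu_i,w_i,w_i')$ with $|w_i-w_i'|>\theta$ and disagreement probability tending to zero. Project $y$ onto a plane containing the linear parts of both vectors. This reduces the problem to regular laws on $\mathbb R^2$, whose densities are at most $Ce^{-c|y|}$.

Pass to a subsequence along which the vectors converge and the laws converge weakly. The limit law is log-concave and has a density. The limiting affine functions $f,f'$ satisfy $ff'\ge0$ on the convex interior of its support, and $f$ takes both signs there. Hence $f'$ vanishes on a segment of the line $\{f=0\}$ and is a nonnegative multiple of $f$. Both coefficient vectors have unit length, so they are equal. This is a contradiction. □

## Appendix B: Analysis of the procedure in Section 2

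In this appendix, constants depend only on $(\ell_0,B,\kappa)$. Note that $K\le\kappa^{-k}\le S^C$ and $\ell\le\ell_0\lceil\log_2(2B)\rceil$.

**Proposition S1.** *Suppose that Assumptions 1–3 hold, the scales contract and $N\ge S^C$. The procedure can be run with the following queries.*

- *Steps 0 and 1 use at most $S^C$ queries in total, each of strength $S^C$.*
- *Step 2 uses at most $C\log N$ rounds per layer. Each round has at most $S^C$ simultaneous queries of strength $N$.*

*For all valid answers and every internal node $v$,*
$$P(\hat{\mathcal D}\text{ first leaves the optimal path at }v)\le\frac{Cp\log N}{N\pi_0L_{m(v)}^2}.\tag{B.1}$$

*Proof.* Put $\eta=\kappa^k/(2k)$. We show by induction that
$$\hat{\mathcal C}_v\text{ is convex},\qquad\hat{\mathcal C}_v\subset\mathcal C_v,\qquad P(\mathcal C_v\setminus\hat{\mathcal C}_v)\le m(v)\eta.\tag{B.2}$$
This holds at the root. Assume that it holds at an internal node $v$ of depth $m$.

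By Assumption 2, every set $\mathcal C_u$ or $\mathcal C_{uu'}$ has probability at least $\kappa^k$. Each such set inside $\mathcal C_v$ therefore keeps at least half of its mass in $\hat{\mathcal C}_v$. In particular,
$$\mu(\mathcal C_{uu'})\ge\kappa^j/2\quad\text{for siblings }j\text{ layers below }v.\tag{B.3}$$

**Standardization.** The law $\mu$ is log-concave, and $P(\hat{\mathcal C}_v)\ge\kappa^k/2$. By Lemma S1(a), the eigenvalues of the second moment matrix of $(1,X)$ under $\mu$ lie in $[S^{-C},S^C]$. Queries of strength $S^C$ thus estimate $P(\hat{\mathcal C}_v)$ and the first two moments of $\mu$ well enough to make $\mu$ regular in the coordinates $y$, with a universal $\Lambda$. By Lemma S1(a) again, the law of $y$ given $X\in\mathcal C_v$ is also regular.

**The rough estimates.** We show that, for any prescribed constant $\theta_0>0$, Step 1 achieves
$$|\tilde w_{uu'}-w^*_{uu'}|\le\theta_0\tag{B.4}$$
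for all siblings at most $\ell$ layers below $v$.

Let $\xi>0$ be a small constant, and take $\ell'=\ell+\ell_0\lceil\log_2(1/\xi)\rceil$. For $x\in\mathcal C_v$, let $u^*(x)$ be the frontier node on the optimal path, and put
$$e_u(x)=\{r(x,\mathcal D^*(x))-r(x,a_u)\}/L_m.$$
Assumption 3 gives $0\le e_u\le1$ and $e_{u^*}\le\xi$. It also gives $c_u=\bar c+e_u$, where $\bar c(x)\in[0,1]$ does not depend on $u$. Hence $0\le c_u\le2$, and $F_1$ is convex.

The constants in this paragraph and the next may depend on $\xi$. On $\mathcal C_v$, the indicator of a frontier cell is a product of at most $J=\lceil\ell'/\kappa\rceil$ factors $I(\langle w^*,z\rangle>0)$. Each of these vectors $w^*$ is balanced by (B.3). By Lemma S2(a), each $\langle w^*,z\rangle$ has density at most $Ce^{-c|t|}$. Polynomials are dense in $L_J(e^{-c|t|}dt)$, because this measure has a finite exponential moment. We can therefore replace every factor by one fixed univariate polynomial in $\langle w^*,z\rangle$, with arbitrarily small $L_J(\mu)$ error. By Hölder's inequality, the resulting products $q_u$ approximate the cell indicators in $L_1(\mu)$. Add $1-\sum_uq_u$ to one of them to satisfy the constraint. We obtain polynomials of degree at most $C$ and coefficient norm at most $p^C$ such that
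$$\sum_{u\in\mathcal U}E_\mu|q_u-I_{\mathcal C_u}|\le\xi/2.$$
Use this degree and radius in (2.1). Then $\min F_1\le E_\mu\bar c+2\xi$.

A subgradient of $F_1$ has coordinates $E_\mu\{c_u\operatorname{sign}(q_u)y^\alpha\}$. Through $W(a_0)$ and $W(a_u)$, queries of strength $S^C$ estimate them to any fixed inverse polynomial accuracy. On a set of diameter $D$, with estimated subgradients of norm at most $G$ and error at most $\epsilon$, $T$ projected subgradient steps give an averaged iterate with excess at most $DG/\sqrt T+D\epsilon$. Thus $p^C$ steps yield $F_1(q)\le E_\mu\bar c+3\xi$.

Since $\sum_u|q_u|\ge1$, we have $\omega_u\le|q_u|$. Since the $\omega_u$ sum to one over the frontier, it follows that
$$E_\mu\sum_{u\in\mathcal U}\omega_ue_u\le3\xi.$$
By the minimality of $\ell$, a wrong turn at depth at most $m+\ell-1$ costs at least $L_m/(2B^2)$. Hence every node $u$ at most $\ell$ layers below $v$ satisfies
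$$E_\mu|\omega_u-I_{\mathcal C_u}|\le\xi_1:=6B^2\xi.$$

The constants in this paragraph do not depend on $\xi$. Take $t=\xi_1^{1/4}$ in (2.2). Lemma S1(a) and the Cauchy–Schwarz inequality give
$$F_2(w^*_{uu'})\le\mu(|\langle w^*_{uu'},z\rangle|\le t)+C\xi_1^{1/2}/t\le Ct.$$
Subgradient descent therefore finds $w$ with $F_2(w)\le Ct$. For this $w$,
$$\mu(\mathcal C_u\cap\{\langle w,z\rangle\le0\})+\mu(\mathcal C_{u'}\cap\{\langle w,z\rangle\ge0\})\le F_2(w)+2\xi_1\le Ct.$$
In particular $w\ne0$ when $\xi$ is small. Condition $\mu$ on the convex set $\mathcal C_{uu'}\cup\mathcal C_{u'u}$. By (B.3) and Lemma S1(a), the resulting law is regular and $w^*_{uu'}$ is balanced under it. Lemma S2(b) gives (B.4) once $\xi$ is small enough.

**The contrast in a thin band.** The constants from here to (B.7) do not depend on $\theta_0$, so we may choose $\theta_0$ small in terms of them. Fix children $u,u'$ of $v$, and write $w^*=w^*_{uu'}$.

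By (B.3), (B.4) and Lemma S1(b), both $\Omega\cap\mathcal C_{uu'}$ and $\Omega\cap\mathcal C_{u'u}$ have $\mu$-mass at least $\kappa/4$. Since $\Omega$ is convex, $\nu$ is regular. Every unit vector $w$ with $|w-w^*|\le\theta_0$ is $\kappa/8$-balanced under $\nu$.

Let $\mathcal W$ be the set of true unit vectors for the comparisons used to define $\Omega$, $a$ and $a'$. Its size is bounded by a constant. Let $\mathcal E$ be the set where the rough estimate of at least one of these comparisons has the wrong sign.

Take $x\in(\hat{\mathcal C}_v\cap\Omega)\setminus\mathcal E$ with $\langle w^*,z\rangle>0$. Then $x\in\mathcal C_u$. The treatment $a(x)$ loses at most $L_{m+\ell}\le L_m/(2B)$, while $a'(x)$ loses at least $L_m/B$. The other sign is symmetric. Hence, $\nu$-almost surely,
$$|\tau|\le1,\qquad\text{and}\qquad\tau\operatorname{sign}\langle w^*,z\rangle\ge1/(2B)\ \text{ outside }\mathcal E.\tag{B.5}$$

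We next show that $\mathcal E$ occupies a small fraction of every band, however thin. Each $b\in\mathcal W$ disagrees with both $w^*$ and $-w^*$ on sets of $\mu$-mass at least $\kappa^\ell/2$. There are two cases.

- If $b$ compares $u$ or $u'$ with a third child of $v$, it is positive on both $\mathcal C_{uu'}$ and $\mathcal C_{u'u}$. The vector $w^*$ has opposite signs on these sets.
- If $b$ compares siblings strictly below $u$, it takes both signs within $\mathcal C_u$, where $w^*$ is positive. The case of $u'$ is symmetric.

Lemma S1(b) now gives $|b\pm w^*|\ge c$. Therefore $\operatorname{dist}(b,\mathbb Rw)\ge c$ for every unit $w$ with $|w-w^*|\le\theta_0$.

Fix such a $w$, and let $H=\{|\langle w,z\rangle|\le h\}$ with $0<h\le\theta_0$. By Lemma S2(a), $\langle b,z\rangle$ has norm at least $c$ under $\nu(\cdot\mid H)$, and the error of its rough estimate has norm at most $C\theta_0$. Apply Lemma S1(b) to the log-concave law $\nu(\cdot\mid H)$ and sum over $\mathcal W$. This gives, uniformly in $h$,
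$$\nu(\mathcal E\mid H)\le C\theta_0\log(1/\theta_0).\tag{B.6}$$

Let $g=E_\nu(\tau z\mid H)$ and $Y=\langle w^*,z\rangle$. By (B.5), Lemma S1(a) and the Cauchy–Schwarz inequality,
$$\langle g,w^*\rangle\ge\frac{E_\nu(|Y|\mid H)}{2B}-2E_\nu(|Y|I_{\mathcal E}\mid H)\ge\Big\{\frac c{2B}-2\nu(\mathcal E\mid H)^{1/2}\Big\}\|Y\|_{\nu(\cdot\mid H)}.$$
By (B.6), the factor in braces is at least $c/(4B)$ for small $\theta_0$. Also $\operatorname{dist}(w^*,\mathbb Rw)\ge|w-w^*|/2$. Lemma S2(a) then yields constants $c_1,C_1>0$ such that
$$\langle g,w^*\rangle\ge c_1|w-w^*|-C_1h,\qquad|\langle g,w\rangle|\le h,\qquad|g|\le C_1.\tag{B.7}$$
We now fix $\theta_0$, and then $\xi$.

**Convergence of the updates.** Suppose that $d:=|w-w^*|\le\theta\le\theta_0$, $h=\gamma\theta$ and $|\hat g-g|\le c_1/2$. The vector $w^*-\langle w^*,w\rangle w$ has length at most $d$, so (B.7) gives
$$\langle\hat g_\perp,w^*\rangle=\langle\hat g,w^*-\langle w^*,w\rangle w\rangle\ge c_1d/2-(C_1+1)h.$$
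Because $|w+\gamma\theta\hat g_\perp|\ge1$, the normalization in (2.3) is a projection onto the unit ball. The updated vector $w^+$ therefore satisfies
$$|w^+-w^*|^2\le d^2-c_1\gamma\theta d+C\gamma^2\theta^2.$$
The right side is convex in $d\in[0,\theta]$. Checking both endpoints shows that it is at most $(1-c_1\gamma/2)\theta^2$ for a small constant $\gamma$. We may thus multiply $\theta$ by $(1-c_1\gamma/2)^{1/2}$ in each round.

It remains to check the accuracy of $\hat g$. Let $Z$ be the indicator of $X\in\hat{\mathcal C}_v\cap\Omega\cap H$. Then $EZ\asymp P(\mathcal C_v)h$ and
$$g=\frac{E[Zz\{W(a)-W(a')\}/L_m]}{EZ}.$$
By Lemma S2(a), each coordinate of the numerator has second moment at most $C\,EZ/(\pi_0L_m^2)$. Queries of strength $N$ therefore give $|\hat g-g|\le c_1/2$ whenever $N\,EZ\ge Cp/(\pi_0L_m^2)$. Since $P(\mathcal C_v)$ is known up to a constant factor from Step 0, we can continue until
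$$\theta_v\asymp\frac{p}{N\pi_0L_m^2P(\mathcal C_v)}.\tag{B.8}$$
This takes at most $C\log N$ rounds. The rounds can be run simultaneously for all pairs and all nodes in a layer.

**The inner cells and the final error.** Take $\rho=C\sqrt p\log(e/\eta)$, so that $\mu(|z|>\rho)\le\eta/2$. On $\{|z|\le\rho\}$, each estimated score difference is within $\rho\theta_v$ of the true one. Hence the convex set $\hat{\mathcal C}_u$ lies in $\mathcal C_u$. By Lemma S1(a),
$$\mu(\mathcal C_u\setminus\hat{\mathcal C}_u)\le\eta/2+\sum_{u'}\mu(|\langle w^*_{uu'},z\rangle|\le2\rho\theta_v)\le\eta/2+C\rho\theta_v.$$
By (B.8), this is at most $\eta$ when $N\ge S^C$. This proves (B.2) for the children of $v$.

Finally, $\hat{\mathcal D}$ can first leave the optimal path at $v$ only if $X\in\mathcal C_v$ and some comparison at $v$ has the wrong sign. The law of $y$ given $\mathcal C_v$ is regular. Lemma S1(b) therefore bounds this probability by $CP(\mathcal C_v)\theta_v\log(1/\theta_v)$. Substituting (B.8) gives (B.1). □

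## Appendix C: Proofs of the results in Section 3

### C.1. Proof of Theorem 1

A median of $C\log n$ averages, each over $4N$ fresh observations, validly answers a query of strength $N$ except with probability $n^{-3}$. This follows from Chebyshev's and Hoeffding's inequalities.

For $n\ge S^C$, half of the sample provides a fresh batch for every query in Steps 0 and 1. Step 2 has at most $Ck\log n\le C\log^2n$ rounds in total. Divide the other half of the sample among these rounds, and let the simultaneous queries in a round share their batch. This gives $N\asymp n/\log^3n$.

There are at most $n$ queries, so all answers are valid with probability at least $1-1/n$. Each observation enters at most $S^C$ queries, each of which takes at most $S^C$ operations to evaluate. The remaining computation is polynomial in $S$ per round.

Summing (B.1) over $v$ gives the first bound. A first wrong turn at $v$ costs at most $L_{m(v)}$, which gives the second. □

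### C.2. Proof of Proposition 1

Route the first $k-1$ layers by the signs of $X_1,\dots,X_{k-1}$. At each of the $K/2$ nodes $v$ of depth $k-1$, use a halfspace through the origin in the remaining $d=p-k+1\ge\max(2,p/2)$ coordinates, with unit normal $w_v$. Let $R\in\{-1,1\}$ have mean $0$ at $\mathcal D^*(x)$ and mean $-L_{m(a,\mathcal D^*(x))}$ at every other $a$. Assumptions 1–3 hold with $B=1$ and $\kappa=1/2$.

For small $\theta$, the sphere contains at least $\max(2,e^{cd})$ points whose pairwise angles lie in $[\theta,C\theta]$. Draw the $w_v$ independently and uniformly from this set.

Changing one $w_v$ changes $r$ only for the two leaves under $v$, on a covariate set of probability at most $C\theta/K$, and by at most $L_{k-1}$. The Kullback–Leibler divergence between the two sample laws is at most $Cn\theta L_{k-1}^2/K^2$. Take $\theta=c'pK^2/(nL_{k-1}^2)$ with $c'$ small.

Condition on the other normals. Two candidates for $w_v$ give rules that disagree on a fraction at least $\theta/\pi$ of $\mathcal C_v$. Fano's inequality, or the two-point bound when $d$ is bounded [18, Chapter 2], shows that any estimator mistreats an expected fraction at least $c\theta$ of $\mathcal C_v$. Each mistake costs at least $L_{k-1}$. Summing over $v$ proves the claim. □

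### C.3. Proof of Theorem 2

**Construction.** Choose $\alpha>0$ with $1-3\alpha\ge B^{-1/4}$. Then also $1+3\alpha\le B^{1/4}$. Let $G\ge2/\alpha$ be a power of two, and set $c_B=1/(8G)$. Put $M=2^\ell$, so that $s=M/(8G)$ is a positive integer.

Divide the plane into $M$ equal sectors $I_1,\dots,I_M$. They are the cells of a top–down linear rule of depth $\ell$ that bisects its sector at each node. Collect them into consecutive groups of $G$, each of which is a subtree. Let $\bar I_j$ be the union of the group containing $I_j$. As functions of the angle, define
$$\chi_j=\mathbf 1_{I_j}-G^{-1}\mathbf 1_{\bar I_j},\qquad\psi_j=\chi_j-\Pi\chi_j,$$
where $\Pi$ projects onto the Fourier frequencies of absolute value less than $s$.

Every Fourier coefficient of $\chi_j$ has modulus at most $2/M$. Hence
$$|\psi_j-\chi_j|<4s/M=1/(2G),\qquad|\psi_j-\mathbf 1_{I_j}|\le\alpha.\tag{C.1}$$
The $\psi_j$ sum to zero over each group, because the $\chi_j$ do. A polynomial of degree less than $s$ has only angular frequencies less than $s$. Each $\psi_j$ is therefore orthogonal to all such polynomials under $N(0,I_2)$.

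Let $d=p-m$, let $\bar x$ denote the last $d$ coordinates of $x$, and let $U$ be a $2\times d$ matrix with orthonormal rows. Index the leaves by $a=(\sigma,j)$, with $\sigma\in\{-1,1\}^m$ and $1\le j\le M$. The rule $\mathcal D^*_U$ takes $\sigma$ to be the signs of $x_1,\dots,x_m$ and $j$ to be the sector containing $U\bar x$. It satisfies Assumption 2 with $\kappa=1/2$.

Put $\lambda_i=B^{-3/4}L_i$ and $\zeta=\min\{\alpha\lambda_m,1/(4\sqrt N)\}$. Let $R\in\{-1,1\}$ have mean
$$r_U(x,a)=\zeta I\{a=\mathcal D^*_U(x)\}+\begin{cases}-\lambda_i,&a\text{ leaves the optimal path at depth }i<m,\\ \lambda_m\{\psi_j(U\bar x)-1\},&\text{otherwise}.\end{cases}$$
Then $|r_U|\le1/2$.

**Assumption 3.** By (C.1), a wrong turn at depth $i$ costs between $(1-3\alpha)\lambda_{i'}$ and $(1+3\alpha)\lambda_{i'}$, where $i'=\min(i,m)$. This interval lies in $[L_{i'}/B,\,B^{-1/2}L_{i'}]$. By the hypothesis on the scales, the latter lies in $[L_i/B,L_i]$.

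**The dominating path conditions.** First omit the term containing $\zeta$, and consider a node on the optimal path. There are three cases.

- At depth $i<m$, the wrong child has mean $-\lambda_i$. The mean of the right child is an average of $-\lambda_{i+1},\dots,-\lambda_m$, and so is at least as large.
- At depth at least $m$, if both children are unions of groups, their means are equal.
- Within a group, the average of the $\chi_j$ over the right child exceeds that over the wrong child by at least $2/G$. By (C.1), the order is the same for the $\psi_j$.

Restoring the term containing $\zeta$ makes all the inequalities strict. Since $RI(R<0)=(R-1)/2$, the negative parts have the same order.

**Answers to the queries.** Let $r_0$ be obtained from $r_U$ by replacing $\zeta$ and all the $\psi_j$ by zero. It does not depend on $U$. Write
$$r_U-r_0=\Delta_U+\zeta I\{a=\mathcal D^*_U(x)\}.$$
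Norms and inner products below refer to the law of $(X,A)$.

For a query $\phi$, put $\bar\phi(x,a)=\{\phi(x,a,1)-\phi(x,a,-1)\}/2$. Then
$$E_U\phi-E_0\phi=\langle r_U-r_0,\bar\phi\rangle,\qquad E_U\phi^2\ge\|\bar\phi\|^2/2.$$
By the choice of $\zeta$, the number $E_0\phi$ is a valid answer under $r_U$ whenever
$$|\langle\Delta_U,\bar\phi\rangle|\le\|\bar\phi\|/(4\sqrt N).\tag{C.2}$$

Let $U,U'$ be independent and uniformly distributed. Given these matrices, the standard Gaussian vectors $U\bar X$ and $U'\bar X$ have cross-covariance $UU'^\top$. Diagonalize it by rotating the two planes, and expand in Hermite polynomials. Since $\psi_j$ has no terms of degree less than $s$,
$$|\langle\Delta_U,\Delta_{U'}\rangle|\le\|UU'^\top\|_{\rm op}^s.$$
Each of the four entries of $UU'^\top$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^d$. Its moment of order $2s$ is at most $(2s-1)!!/d^s\le(s/d)^s$. Bounding the operator norm by the Frobenius norm gives
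$$E\langle\Delta_U,\Delta_{U'}\rangle^2\le(4s/d)^s.$$
The left side is the squared Hilbert–Schmidt norm of the operator $E(\Delta_U\otimes\Delta_U)$. Consequently
$$E\langle\Delta_U,\bar\phi\rangle^2\le(4s/d)^{s/2}\|\bar\phi\|^2.$$
By Markov's inequality, (C.2) fails for a fixed query with probability at most $16N(4s/d)^{s/2}$.

Answer each query by $E_0\phi$ when this is valid, and by $E_U\phi$ otherwise. Fix the randomness of the algorithm, and consider the run in which every answer is $E_0\phi$. Its queries and output do not depend on $U$. The actual run agrees with it except with probability $16QN(4s/d)^{s/2}$.

For fixed $\bar x\ne0$, the sector containing $U\bar x$ is uniform. A rule that does not depend on $U$ is therefore correct with probability at most $1/M$. The stated bound thus holds on average over $U$, and hence for some $U$. □

### C.4. Proofs of Theorem 3 and Corollary 1

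*Proof of Theorem 3.* If the scales contract, apply Proposition S1 with $N=(S/\varepsilon)^C$ and sum (B.1) over the nodes. This proves that (1) implies (2).

Suppose that the scales do not contract. Then $\sup_mL_{m+\ell}/L_m=1$ for every $\ell$, since iterating a smaller supremum would give Definition 2. Assume that (2) holds with exponent $C$. Choose $\ell$ with $s=c_B2^\ell>\max(4C,1)$, and then choose $m$ with $L_{m+\ell-1}\ge B^{-1/2}L_m$.

Keep the resulting tree fixed, take $\varepsilon=1/4$, and let $p\to\infty$. Then $QN=O(p^{2C})$. Theorem 2 bounds the probability of correct treatment by $2^{-\ell}+o(1)<3/4$. This contradicts (2). □

*Proof of Corollary 1.* For fixed $\delta>1$, the size $S=pK^2\delta^{k-1}/L_0$ is polynomial in $p$ and $K$, so Theorem 1 gives (1).

For $\delta=1$, apply Theorem 2 with $m=0$ and $\ell=k$. Since $K\ge8G$, accuracy $1/2$ requires $QN\ge(p/4s)^{s/2}/64$, where $s=c_BK$. We have $p/(4s)\ge4$ when $p\ge K$, and $p/(4s)\ge\sqrt p$ when $p\ge K^2$. This gives (2). □
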